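# The Duality Gap of Constrained Policy Search: Sharp Horizon-Free Exponents in Finite Stochastic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained policy search (CPS) maximizes return subject to a forward KL constraint averaged over the states of the behavior policy. He et al. (2023) base their diffusion method DiffCPS on strong duality for this problem, which they prove by assuming that all policies have the same state distribution. We determine what is true without that assumption, for stationary policies in finite stochastic MDPs with returns normalized to $[0,1]$. When the optimal multiplier is $\lambda$, the worst-case duality gap is $e^{-(8+o(1))\lambda}$ as $\lambda\to\infty$. Given exact values and occupancies, an actor update with a clipped state-dependent multiplier maximizes the Lagrangian to within $Ce^{-4\lambda}$ in $O(1+\lambda)$ iterations. For every fixed rational $\lambda\ge1$, accuracy $ce^{-4\lambda}$ is NP-hard. The upper bounds do not depend on the horizon, the numbers of states and actions, or the coverage of the data.

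## 1 Introduction

Offline reinforcement learning (offline RL) must improve on a behavior policy while staying close to the data. One popular approach adds a behavior cloning loss to the actor objective (Fujimoto & Gu, 2021; Wang et al., 2023). With the log-likelihood loss, this corresponds to the Lagrangian of constrained policy search (CPS). The approach suits generative policies because the constraint is evaluated only on recorded states and actions.

The same feature makes the problem nonconvex. Return is collected on the states of the learned policy, whereas the penalty is paid on the states of the behavior policy. The usual dynamic programming and linear programming arguments therefore fail.

He et al. (2023) justify their primal-dual method DiffCPS with two assumptions. The first is $\mu(a|s)=\rho_\mu(s,a)/\rho_b(s)$. Summing over $a$ shows that it forbids a policy from changing the state distribution. The second is that the local maximizer found by the actor is within an unspecified $\delta$ of the global maximum. We remove both assumptions for the unparametrized problem in finite MDPs.

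Our starting point is that a stationary point has a *local multiplier* at each state, equal to $\lambda$ minus the average advantage collected on the way there. Nonconvexity matters only where this multiplier is nearly used up. Random transitions can use up any $\lambda$, but only with exponentially small probability.

With returns normalized to $[0,1]$, we make three contributions.

1. **Duality.** The worst-case duality gap at optimal multiplier $\lambda$ is $e^{-(8+o(1))\lambda}$. No multiplier is large enough to guarantee exact strong duality.
2. **Optimization.** Every stationary point of the Lagrangian becomes $O(e^{-4\lambda})$-optimal after a simple repair. With exact policy evaluation, a clipped actor update reaches this accuracy in $O(1+\lambda)$ iterations.
3. **Hardness.** For each fixed rational $\lambda\ge1$, improving this accuracy by a sufficiently large universal factor is NP-hard.

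The upper bounds concern the conservative regime of large $\lambda$, in which the KL budget per episode is small.

## 2 Preliminaries

**Notation.** Policies $\mu,\nu$ and the behavior policy $\pi_b$ are stationary and randomized. The letters $c,C$ denote positive universal constants that may change between occurrences. Subscripts indicate any further dependence.

### 2.1 Constrained Policy Search in Offline RL

Consider an MDP with finitely many states and actions and initial law $d_0$. Each episode ends with a payment $R\in[0,1]$, whose law depends on the last state and action. The expected episode length is at most some $H<\infty$, from every state and under every policy.

Write $P_\mu$ for the law of an episode and $J(\mu)=\mathbb E_\mu R$. The value, action value and advantage are $V^\mu$, $Q^\mu$ and $A^\mu=Q^\mu-V^\mu$. Let $\rho_\mu(s)$ be the expected number of visits to $s$, let $\rho_\mu(s,a)=\rho_\mu(s)\mu(a|s)$, and abbreviate $\rho_b=\rho_{\pi_b}$ and $P_b=P_{\pi_b}$. The advantage variance is
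$$\sigma_\mu^2=\sum_{s,a}\rho_\mu(s,a)A^\mu(s,a)^2\le \operatorname{Var}_\mu R\le\tfrac14 .$$

For $\epsilon>0$, the CPS problem is
$$P^\star=\max_\mu J(\mu)\quad\text{s.t.}\quad K(\mu):=\sum_s\rho_b(s)\,D_{\rm KL}\big(\pi_b(\cdot|s)\,\|\,\mu(\cdot|s)\big)\le\epsilon .$$
By the chain rule, $K(\mu)=D_{\rm KL}(P_b\|P_\mu)$. Slater's condition holds because $K(\pi_b)=0$.

### 2.2 The Dual Problem

For policies with $K(\mu)<\infty$, define
$$L(\mu)=J(\mu)-\lambda K(\mu),\qquad L^\star(\lambda)=\sup_\mu L(\mu),\qquad D^\star=\min_{\lambda\ge0}\{L^\star(\lambda)+\lambda\epsilon\}.$$
The duality gap is $D^\star-P^\star\in[0,1]$.

Discounted problems with rewards $r\in[0,1]$ are a special case: after each step, stop with probability $1-\gamma$ and pay $r(s,a)$. Then $J$ is $1-\gamma$ times the discounted return. A radius $\epsilon'$ and multiplier $\lambda'$ for the unnormalized discounted problem of He et al. correspond to $\epsilon=\epsilon'/(1-\gamma)$ and $\lambda=(1-\gamma)^2\lambda'$. Equivalently, $\lambda$ is the weight of the cloning loss in a per-state actor objective whose critic is scaled to $[0,1]$.

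## 3 Methodology

Section 3.1 introduces local multipliers. Section 3.2 bounds the suboptimality of stationary points and the duality gap. Section 3.3 gives the algorithm, and Section 3.4 gives matching lower bounds. Proofs are in Appendix A.

### 3.1 Can the change of state distribution be ignored?

Consider two successive decisions to continue or quit, with $R=1$ only if the agent continues twice. Let $\pi_b$ be uniform, and put $k(x)=D_{\rm KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(x))$. For continuation probabilities $x_1,x_2$,
$$L=x_1x_2-\lambda k(x_1)-\tfrac\lambda2k(x_2).$$
The usual actor update draws states from the data and uses one multiplier. Its fixed point satisfies $\lambda k'(x_2)=1$ and $\lambda k'(x_1)=x_2$. There $\partial L/\partial x_2=x_1-\frac12\sim1/(8\lambda)$, while the curvature is $O(\lambda)$. So this update loses $\Omega(\lambda^{-3})$ even with two states.

To do better, define for $\lambda>0$ and $K(\mu)<\infty$ the **local multiplier**
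$$\lambda_\mu(s)=\lambda\rho_b(s)/\rho_\mu(s),$$
with $\lambda_\mu(s)=0$ when $\rho_b(s)=0$. Given a level $\Lambda\ge4$, put
$$B_\mu=\{s:\lambda_\mu(s)<\Lambda\},\qquad p_\mu=P_\mu(\text{hit }B_\mu).$$
Call $\mu$ **balanced** if there is $h:\mathcal S\to[0,1]$, equal to $1$ outside $B_\mu$, such that
$$\lambda\rho_b(s,a)=\rho_\mu(s,a)\big(\lambda_\mu(s)-h(s)A^\mu(s,a)\big)\quad\text{for all }s,a.\tag{1}$$
If $h\equiv1$, we call $\mu$ a **stationary point**. By the policy gradient theorem, this says that the softmax gradient of $L$ vanishes. Every local maximizer is thus a stationary point.

**Proposition 3.1.** *Let $\mu$ be balanced, and let $G_t=\sum_{u<t}h(s_u)A^\mu(s_u,a_u)$. Then*
$$\rho_\mu(s)\lambda_\mu(s)=\mathbb E_\mu\sum_t(\lambda-G_t)\mathbf 1\{s_t=s\}.\tag{2}$$
*If $\lambda\ge\Lambda+3$, then $p_\mu\le4\sigma_\mu^2e^{-4(\lambda-\Lambda-4)}$.*

### 3.2 Stationary Points and the Duality Gap

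**Theorem 3.2.** *Let $\mu$ be any stationary point and take $\Lambda=4$. Let $\bar\mu$ equal $\pi_b$ on $B_\mu$ and $\mu$ elsewhere. Then*
$$L^\star(\lambda)-L(\bar\mu)\le3p_\mu,\qquad L^\star(\lambda)-L(\mu)\le(H+2)p_\mu,\qquad p_\mu\le e^{-4(\lambda-8)}.$$

**Remark 3.3.** For the unparametrized problem, this bounds the local-optimality error $\delta$ that He et al. assume. Under deterministic transitions, $G_t=V^\mu(s_t)-V^\mu(s_0)\le1$, so $p_\mu=0$ once $\lambda\ge5$. Under stochastic transitions the sum does not telescope, and no bound on $G_t$ holds uniformly in the horizon.

The duality gap is much smaller still.

**Theorem 3.4.** *For every $\delta>0$ there is $C_\delta$ with the following property. In every MDP of Section 2.1, for every $\pi_b$, every $\epsilon>0$ and every dual minimizer $\lambda^\star$,*
$$D^\star-P^\star\le C_\delta\,e^{-(8-\delta)\lambda^\star}.$$

The exponent doubles for the following reason. Two maximizers of $L$ differ in return by at most about $e^{-4\lambda}$. The budget left between them can be spent elsewhere at a loss quadratic in this difference.

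**Corollary 3.5.** *In the same setting,*
$$D^\star-P^\star\le C_\delta\exp\big(-(8-\delta)\,\sigma_{\pi_b}/\sqrt{2\epsilon}\big).$$

So the gap vanishes faster than every power of $\epsilon$, uniformly over all instances with $\sigma_{\pi_b}$ bounded below.

### 3.3 A Clipped Primal Method

DiffCPS clips its scalar multiplier from below, and He et al. report that a positive clip level helps on sparse-reward tasks. We apply the clip to the local multiplier.

> **Algorithm 1: CPS with clipped local multipliers**
>
> Set $\mu_0=\pi_b$. For $k=0,1,\dots$:
> 1. Compute $Q^{\mu_k}$ and $\rho_{\mu_k}$.
> 2. At every state, set
> $$\mu_{k+1}(\cdot|s)=\arg\max_{m}\Big\{\mathbb E_{a\sim m}Q^{\mu_k}(s,a)-\max\{\lambda_{\mu_k}(s),\Lambda\}\,D_{\rm KL}(\pi_b(\cdot|s)\|m)\Big\}.$$

**Theorem 3.6.** *There are universal constants $\Lambda$ and $C$ such that, in every MDP of Section 2.1, for all $\lambda>0$ and $k\ge0$,*
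$$L^\star(\lambda)-L(\mu_k)\le Ce^{-4\lambda}+C(1+\lambda)2^{-k}.$$

**Remark 3.7.** By weak duality, $\mu_k$ solves CPS with radius $\epsilon=K(\mu_k)$ to the same accuracy. An iteration solves two linear systems, and one scalar equation per state. For fixed $\lambda$, accuracy $Ce^{-4\lambda}$ therefore takes a constant number of iterations and polynomial time.

### 3.4 Both Exponents Are Sharp

**Theorem 3.8.** *There is a universal $c>0$ such that the following hold for every $\lambda\ge1$, using MDPs whose episodes have $O(\lambda^2)$ steps.*

1. *Some CPS instance has unique dual minimizer $\lambda$ and $D^\star-P^\star\ge c\,e^{-8\lambda}/\lambda$.*
2. *If $\lambda$ is fixed and rational, approximating $L^\star(\lambda)$ to additive error $c\,e^{-4\lambda}$ is NP-hard.*

**Remark 3.9.** These examples can be made discounted. Replace each payment by an absorbing state with that reward, and take $\gamma$ near $1$. Then $J$ and $K$ change by factors in $[\gamma^{O(\lambda^2)},1]$. Part 2 persists, and part 1 persists with dual minimizers arbitrarily close to $\lambda$.

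## 4 Related Work

**Duality and regularization.** Paternain et al. (2019) prove zero duality gap for constraints that are linear in the occupancy measure. Penalties averaged over the learner's own states preserve dynamic programming (Geist et al., 2019). Neither result covers $K$. Agarwal et al. (2021) treat stationary points of a log-barrier objective, for small weights and with a distribution mismatch coefficient. Zhao et al. (2026) give statistical rates for forward KL regularization in contextual bandits, where the state distribution is fixed.

**Trust regions.** Kakade & Langford (2002) and Schulman et al. (2015) freeze the state distribution and bound the resulting error. Tang et al. (2020) add higher-order corrections. At any fixed order, these bounds are polynomial in the policy change and grow with the horizon. Weighting the actor by an occupancy ratio appears in Liu et al. (2019).

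**Nonconvex likelihood objectives.** Apart from He et al. (2023), the closest work is Syed & Schapire (2007). They maximize log-likelihood plus value and prove convergence to a stationary point. Li et al. (2021) optimize over a related nonconvex set of Markov chains. Mannor et al. (2012) prove NP-hardness when a budget limits the number of modified states. We know of no earlier bound that is exponentially small in the multiplier.

**Techniques.** The logarithmic lower bound on return comes from Dayan & Hinton (1997). The rate $4$ is a rescaling of Burkholder's (1991) sharp exponential inequality for transforms of bounded martingales. We prove the form we need by his special-function method, and our extremal chain follows the pattern of his examples. The stability estimate adapts arguments for martingales of bounded mean oscillation (Garsia, 1973; Kazamaki, 1994).

## 5 Conclusion

In finite stochastic MDPs, strong duality for CPS can fail at every multiplier $\lambda\ge1$, but only by $e^{-(8+o(1))\lambda}$ in the worst case. Unless P = NP, the best accuracy attainable for the Lagrangian in polynomial time is $\Theta(e^{-4\lambda})$. Our constants are large and not optimized. Continuous spaces, estimation error, and the replacement of KL by a denoising loss are not treated here.

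## A Proofs

Unmarked expectations and norms refer to $P_\mu$, and $V,Q,A$ refer to $\mu$. We write $\sum\rho_\mu f$ for $\sum_{s,a}\rho_\mu(s,a)f(s,a)$. A process is *adapted* if its value at time $t$ is determined by $(s_0,a_0,\dots,s_t)$. A star denotes the supremum over time.

The sequence
$$X^\mu=\big(V^\mu(s_0),\,Q^\mu(s_0,a_0),\,V^\mu(s_1),\dots,R\big)$$
is a $[0,1]$-valued $P_\mu$-martingale.

We use the Doob and Burkholder inequalities (Burkholder, 1973). For $q>1$, the terminal value, maximum and square function of a uniformly integrable martingale have $L^q$ norms that agree up to factors depending only on $q$.

### A.1 Three Basic Inequalities

**Logarithmic bounds.** Suppose $x=\nu/\mu$ is positive wherever $\rho_\mu(s,a)>0$. Then
$$\sum\rho_\mu Q\log x\le J(\nu)-J(\mu)\le\sum\rho_\mu(Q-1)\log x.\tag{3}$$
Indeed, put $\ell=\sum_t\log x(s_t,a_t)$. For $F=R$ and for $F=1-R$, we have $\mathbb E_\nu F\ge\mathbb E[Fe^\ell]\ge\mathbb E[F(1+\ell)]$.

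**A maximal inequality for state averages.** For adapted $F_t$, put
$$\bar F(s)=\rho_\mu(s)^{-1}\,\mathbb E\sum_tF_t\mathbf 1\{s_t=s\},\qquad M=\sup_t\bar F(s_t).$$
Then, for every real $y$,
$$y\,P_\mu(M>y)\le\mathbb E[F^*\mathbf 1\{M>y\}].\tag{4}$$
To see this, let $E=\{\bar F>y\}$. Let $e(s)$ be the probability of never visiting $E$ after time $0$, starting from $s$. Decomposing at the last visit to $E$ gives
$$P_\mu(M>y)=\sum_{s\in E}\rho_\mu(s)e(s),\qquad \mathbb E[F_{\rm last}\mathbf 1\{M>y\}]=\sum_{s\in E}\rho_\mu(s)\bar F(s)e(s),$$
which proves (4). For $F\ge0$, integrating (4) as in Doob's inequality yields $\|M\|_q\le\frac q{q-1}\|F^*\|_q$.

**An embedding inequality.** Fix a set $B$ of states. Let $\zeta$ be the first time that the episode is in $B$ or has ended. Define
$$N_q(f)=\Big\|\Big(\sum_{t<\zeta}f_t^2\Big)^{1/2}\Big\|_q,\qquad [f]^2=\max_s\mathbb E\Big[\sum_{t<\zeta}f(s_t,a_t)^2\,\Big|\,s_0=s\Big].$$
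Orthogonality of martingale increments gives $[A]\le\frac12$. For $f_t=f(s_t,a_t)$, adapted $g_t\ge0$ and $1<q\le2$,
$$N_q(gf)\le[f]\,\|g^*\|_q,\qquad g^*=\sup_{t<\zeta}g_t.\tag{5}$$
Indeed, stop when $g_t^q$ first exceeds $y$ and integrate over $y$. This gives $\mathbb E\sum_{t<\zeta} g_t^qf_t^2\le[f]^2\,\mathbb E(g^*)^q$. Now use $\sum g^2f^2\le(g^*)^{2-q}\sum g^qf^2$ and Hölder's inequality.

### A.2 Proposition 3.1

Both $\lambda\rho_b$, by (1), and the right side of (2) solve
$$m(s')=\lambda d_0(s')+\sum_{s,a}\big[m(s)-\rho_\mu(s)h(s)A(s,a)\big]\mu(a|s)P(s'|s,a).$$
Episodes terminate, so the solution is unique. This proves (2).

The process $G$ is a transform of $X=X^\mu$ by predictable multipliers in $[0,1]$. The multiplier is $h(s_t)$ at an action and $0$ at a transition. Define
$$u(v)=\begin{cases}ve^{2-4v},&0\le v\le\frac12,\\1-v,&\frac12\le v\le1.\end{cases}$$
This function is $C^1$, and $v(1-v)\le u(v)\le1$.

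For each $h\in[0,1]$, the function $v\mapsto e^{4hv}u(v)$ is concave. On the left half, its second derivative has the sign of $k(kv-2)$ with $k=4(1-h)$. On the right half, it has the sign of $k(k(1-v)-2)$ with $k=4h$. Hence $e^{4G}u(X)$ is a nonnegative supermartingale.

Let $T_y$ be the first time that $G\ge y$. Increments are at most $1$, so $G_{T_y}\le y+1$. Kolmogorov's inequality gives $P_\mu(T_1<\infty)\le\sigma_\mu^2$. For $y\ge1$, optional stopping between $T_1$ and $T_y$ gives
$$\mathbb E[u(X_{T_y});T_y<\infty]\le\sigma_\mu^2e^{8-4y}.$$
The conditional variance remaining in $G$ after $T_y$ is at most $X_{T_y}(1-X_{T_y})\le u(X_{T_y})$. By Doob's inequality,
$$\mathbb E(G^*-y-1)_+^2\le4\sigma_\mu^2e^{8-4y}.$$

By (2), a visited state lies in $B_\mu$ exactly when $\bar G(s)>\lambda-\Lambda$. Take $y=\lambda-\Lambda-2$. Then (4) gives
$$p_\mu\le\mathbb E[(G^*-y-1)_+;\text{hit }B_\mu]\le\sqrt{p_\mu}\,\|(G^*-y-1)_+\|_2 .$$
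The bound on $p_\mu$ follows. ∎

### A.3 Theorem 3.2

Let $K_B$ denote the part of $K$ contributed by the states in $B$.

**Lemma A.1.** *Let $\mu$ be balanced, with $\Lambda\ge4$ and $B=B_\mu$. Then*
$$L^\star(\lambda)\le L(\mu)+\lambda K_B(\mu)+2p_\mu\le L(\bar\mu)+3p_\mu .$$
*Moreover, every global maximizer $\nu$ satisfies $P_\nu(\text{hit }B)\le8p_\mu$.*

*Proof.* Take $\nu$ with $K(\nu)<\infty$. Let $\nu'$ equal $\mu$ on $B$ and $\nu$ elsewhere. Outside $B$, (1) shows that $\mu$ and $\pi_b$ have the same support. Hence $\kappa=D_{\rm KL}(P_\mu\|P_{\nu'})$ is finite. By (3) and (1),
$$L(\nu')-L(\mu)\le\sum\rho_\mu\,(Q-1+\lambda_\mu-A)\log\frac{\nu'}\mu.$$
The coefficient equals $\lambda_\mu+V-1$. It does not depend on the action, and it is at least $3$ outside $B$. So the right side is at most $-3\kappa$.

The policies $\nu$ and $\nu'$ agree until $B$ is hit. Let $p'$ be their common probability of hitting it. The Hellinger bound $(\sqrt{p'}-\sqrt{p_\mu})^2\le\kappa$ gives $p'\le2p_\mu+2\kappa$. Therefore
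$$L(\nu)\le L(\nu')+p'+\lambda K_B(\mu)\le L(\mu)+\lambda K_B(\mu)+2p_\mu-\kappa .$$
Also $L(\bar\mu)\ge L(\mu)+\lambda K_B(\mu)-p_\mu$, which proves the first claim. If $\nu$ is a global maximizer, then $L(\nu)\ge L(\bar\mu)$ forces $\kappa\le3p_\mu$. Hence $p'\le8p_\mu$. ∎

At a stationary point, $\pi_b/\mu\le1+1/\lambda_\mu$ wherever $\rho_b(s)>0$. Thus
$$\lambda K_B(\mu)\le\sum_{s\in B,\ \rho_b(s)>0}\rho_\mu(s)\lambda_\mu(s)\log\big(1+1/\lambda_\mu(s)\big)\le\sum_{s\in B}\rho_\mu(s)\le Hp_\mu .$$
Lemma A.1 now gives the first two claims. The third is Proposition 3.1 when $\lambda\ge7$, and is trivial otherwise. ∎

### A.4 A Stability Estimate

Put $\tau_\mu=1/\max\{\lambda_\mu,\Lambda\}$.

**Lemma A.2.** *Let $\mu,\nu$ have finite $K$ and equal supports outside a set $B$. Put $x=\nu/\mu$ and $p=P_\mu(\text{hit }B)+P_\nu(\text{hit }B)$. Then*
$$[\tau_\nu A^\nu-\tau_\mu A^\mu]\le(2+2[x-1])/\Lambda.\tag{6}$$
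*For each $1<q\le2$ there is $c_q>0$ such that, if $[x-1]\le c_q$, then*
$$\Lambda\,N_q(\tau_\nu A^\nu-\tau_\mu A^\mu)+|J(\nu)-J(\mu)|\le C_q\big(N_q(x-1)+p^{1/q}\big).\tag{7}$$

*Proof.* Condition on a state outside $B$. There $\mathbb E A^\nu=-\mathbb E[(x-1)A^\nu]$. By Jensen's inequality, the expected increase of $(X^\nu)^2$ over one action and transition is at least
$$\mathbb E(A^\nu)^2+2V^\nu\,\mathbb EA^\nu\ge\tfrac12\mathbb E(A^\nu)^2-2\mathbb E(x-1)^2 .$$
Summing up to $\zeta$ gives $[A^\nu]^2\le2+4[x-1]^2$. Together with $[A^\mu]\le\frac12$, this proves (6).

*Likelihood ratios.* Let $Z_t=\prod_{u<t\wedge\zeta}x(s_u,a_u)$ and $W=\||Z-1|^*\|_q$. Burkholder's inequality and (5) give
$$W\le C_qN_q(Z(x-1))\le C_q\big(N_q(x-1)+[x-1]W\big).$$
Apply this first with time truncated, so that $W$ is finite. For small $c_q$ we conclude that $W\le C_qN_q(x-1)$.

*Advantages.* Update $Z$ when the action is drawn. Then $Y=ZX^\nu-X^\mu$, stopped at $\zeta$, is a $P_\mu$-martingale. It has mean $J(\nu)-J(\mu)$, and
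$$|Y_\infty|\le|Z_\infty-1|+\mathbf 1\{\text{hit }B\}.$$
This bounds the difference of returns. At an action, the increment of $Y$ is
$$Z_t(x-1)Q^\nu+(Z_t-1)A^\nu+(A^\nu-A^\mu).$$
Apply Burkholder's inequality to $Y$ and $Z-1$, and apply (5) to the middle term. We obtain
$$N_q(A^\nu-A^\mu)\le C_q(W+p^{1/q}).$$

*Occupancies.* Let $\omega(s)=|\rho_\nu(s)-\rho_\mu(s)|/\max\{\rho_\nu(s),\rho_\mu(s)\}$. The definition of $\tau$ gives $|\tau_\nu-\tau_\mu|\le\omega/\Lambda$.

Let $\eta_\mu(s)$ be the fraction of $\rho_\mu(s)$ contributed by times $t\ge\zeta$, and define $\eta_\nu$ in the same way. Splitting both occupancies at $\zeta$ gives
$$\omega\le\bar F+\eta_\mu+\eta_\nu,\qquad F_t=|Z_t-1|\mathbf 1\{t<\zeta\}.$$
By (4), the maxima of $\bar F$ and $\eta_\mu$ along the episode have $L^q(P_\mu)$ norms at most $C_qW$ and $C_qp^{1/q}$. The latter bound also holds for $\eta_\nu$ under $P_\nu$. To transfer it to $P_\mu$, use
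$$\mathbb E\sup_{t<\zeta}\eta_\nu(s_t)^q\le2\,\mathbb E_\nu\sup_{t<\zeta}\eta_\nu(s_t)^q+P_\mu(Z_\infty<\tfrac12)\le C_qp+(2W)^q .$$
Now (5) gives $N_q(\omega A^\mu)\le C_q(W+p^{1/q})$. Finally,
$$\Lambda|\tau_\nu A^\nu-\tau_\mu A^\mu|\le|A^\nu-A^\mu|+\omega|A^\mu|,$$
which proves (7). ∎

### A.5 Theorem 3.4 and Corollary 3.5

Write $\lambda=\lambda^\star$. Fix $q\in(1,2]$ and a sufficiently large $\Lambda=\Lambda_q\ge8$. Since the gap is at most $1$, we may assume $\lambda\ge\Lambda+3$.

*Step 1: two maximizers.* Dual optimality implies that maximizers at multipliers above $\lambda$ have $K\le\epsilon$, and those at multipliers below $\lambda$ have $K\ge\epsilon$. Taking limits gives maximizers $\mu_1,\mu_2$ at $\lambda$ with $K(\mu_1)\le\epsilon\le K(\mu_2)$. Put
$$\Delta=J(\mu_2)-J(\mu_1)=\lambda\big(K(\mu_2)-K(\mu_1)\big).$$
Since $\mu_1$ is feasible, $D^\star-P^\star\le\Delta$. Rename the two policies $\mu,\nu$ so that $\sigma:=\sigma_\mu\ge\sigma_\nu$.

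*Step 2: their returns are close.* Use Lemma A.2 with $B=B_\mu\cup B_\nu$. Lemma A.1 and Proposition 3.1 give
$$p\le9(p_\mu+p_\nu)\le C_q\sigma^2e^{-4\lambda}.$$
Outside $B$ we have $\pi_b/\mu=1-\tau_\mu A^\mu$, and likewise for $\nu$. Hence
$$|x-1|=\frac\nu{\pi_b}\,|\tau_\nu A^\nu-\tau_\mu A^\mu|\le2\,|\tau_\nu A^\nu-\tau_\mu A^\mu| .$$
By (6), $[x-1]\le8/\Lambda\le c_q$. For large $\Lambda$, (7) first gives $N_q(x-1)\le p^{1/q}$, and then
$$\Delta\le C_q(\sigma^2e^{-4\lambda})^{1/q}.\tag{8}$$
If $\sigma=0$, we are done.

*Step 3: meeting the constraint exactly.* By (2), Cauchy–Schwarz, (5) with $B=\emptyset$, and Doob's inequality,
$$\sum\rho_\mu(\lambda_\mu+1)A^2=\mathbb E\sum_t(\lambda+1-G_t)A_t^2\le(\lambda+2)\sigma^2 .$$
Let $\mu_\theta=\mu(1+\theta A)$ for $|\theta|\le\frac12$. Use $\theta A-\theta^2A^2\le\log(1+\theta A)\le\theta A$, together with (1) and (3). This gives
$$0\le\lambda\big(K(\mu_\theta)-K(\mu)\big)-\theta\sigma^2\le(\lambda+2)\theta^2\sigma^2,\qquad L(\mu)-L(\mu_\theta)\le(\lambda+2)\theta^2\sigma^2 .$$

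Suppose $\Delta\le\sigma^2/(4(\lambda+2))$. As $\theta$ ranges over $|\theta|\le2\Delta/\sigma^2$, the quantity $\lambda(K(\mu_\theta)-K(\mu))$ covers $[-\Delta,\Delta]$. So some such $\theta$ has $K(\mu_\theta)=\epsilon$, and
$$D^\star-P^\star\le L(\mu)-L(\mu_\theta)\le4(\lambda+2)\Delta^2/\sigma^2 .$$
For larger $\Delta$, the same final bound follows from $D^\star-P^\star\le\Delta$.

By (8) and $\sigma^{4/q-2}\le1$, the gap is at most $C_q(\lambda+2)e^{-8\lambda/q}$. Taking $q$ close to $1$ proves the theorem. ∎

*Proof of the corollary.* We may assume $\sigma_{\pi_b}>0$. Here $V,Q,A$ refer to $\pi_b$. For $m>0$, the sum $\sum\rho_b(m+Q)\log(\nu/\pi_b)$ is maximized by $\nu/\pi_b=(m+Q)/(m+V)$. Taylor's theorem for $y\log y$ places the maximum between $\sigma_{\pi_b}^2/(2(m+1))$ and $\sigma_{\pi_b}^2/(2m)$. Applying (3) at $\pi_b$, with $m=\lambda$ and $m=\lambda-1$, gives
$$\frac{\sigma_{\pi_b}^2}{2(\lambda+1)}\le L^\star(\lambda)-J(\pi_b)\le\frac{\sigma_{\pi_b}^2}{2(\lambda-1)}.$$
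The upper bound holds for $\lambda>1$. The lower bound extends to $\lambda=0$ by monotonicity.

Put $\lambda_0=\sigma_{\pi_b}/\sqrt{2\epsilon}$ and $y=\lambda^\star+1$. Comparing the dual objective at $\lambda^\star$ and at $\lambda_0+1$ yields $(y-\lambda_0)^2\le2y$. Hence $\lambda^\star\ge\lambda_0-\sqrt{2\lambda_0}-1$. Now apply Theorem 3.4 with $\delta/2$. ∎

### A.6 Theorem 3.6

Take $\Lambda\ge8$. By the first-order conditions, the update $\nu_+$ of a policy $\nu$ has the same support as $\pi_b$ and satisfies
$$\pi_b/\nu_+=1-\tau_\nu\big(Q^\nu-\mathbb E_{\nu_+}Q^\nu\big).\tag{9}$$
The update is a continuous self-map of the compact convex set $\{\pi_b/2\le\nu\le2\pi_b\}$. By Brouwer's theorem it has a fixed point $\mu$. This policy is balanced, with $h=\lambda_\mu\tau_\mu$.

*The fixed point is nearly optimal.* On $B_\mu$, bounding KL by $\chi^2$ gives $D_{\rm KL}(\pi_b\|\mu)\le\Lambda^{-2}\mathbb E[A^2|s]$. The expected sum of $A^2$ after hitting $B_\mu$ is at most $p_\mu/4$, so $\lambda K_{B_\mu}(\mu)\le p_\mu$. Lemma A.1 and Proposition 3.1 give
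$$L^\star(\lambda)-L(\mu)\le3e^{-4(\lambda-\Lambda-4)}.$$

*The iterates contract.* Let $x_k=\mu_k/\mu$ and $f_k=\tau_{\mu_k}A^{\mu_k}-\tau_\mu A$. By (9),
$$(\pi_b/\mu_{k+1})(x_{k+1}-1)=f_k+\text{a function of }s.$$
Multiply by $x_{k+1}-1$ and average under $\mu(\cdot|s)$. Cauchy–Schwarz gives
$$\mathbb E[(x_{k+1}-1)^2|s]\le4\,\mathbb E[f_k^2|s].$$

Apply Lemma A.2 with $B=\emptyset$ and $q=2$. We have $[x_0-1]\le1/(2\Lambda)$, so (6) and induction give $[x_k-1]\le8/\Lambda$. For a large universal $\Lambda$, (7) shows that $n_k=N_2(x_k-1)$ satisfies $n_{k+1}\le n_k/2$. Thus $n_k\le2^{-k}$ and $|J(\mu_k)-J(\mu)|\le C2^{-k}$.

Since $x_k\in[\frac14,4]$, we have $|\log x_k-(x_k-1)|\le C(x_k-1)^2$. Using (1), then (2) and (5),
$$\begin{aligned}\lambda|K(\mu_k)-K(\mu)|&\le\sum\rho_\mu|A||x_k-1|+C\sum\rho_\mu(\lambda_\mu+1)(x_k-1)^2\\&\le n_k+C(\lambda+1)n_k^2+Cn_k\,[x_k-1]\,\||G|^*\|_2\\&\le C(1+\lambda)2^{-k}.\end{aligned}$$
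Combining these estimates proves the theorem. ∎

For Remark 3.7, note that on the set above Cramer's rule makes both the update and $L$ Lipschitz, with constants at most exponential in a polynomial of the input size. A constant number of iterations therefore needs only polynomially many bits of precision.

### A.7 Theorem 3.8

We build a chain that uses up the multiplier, and attach a nonconvex problem at its exit.

**The chain.** Let $n=\lceil4\lambda^2\rceil$ and $\beta=(\lambda-\frac14)/n$.

- At each of $n$ successive states, the agent may quit, receiving $0$, or continue. Continuing ends the episode with payment $1$ with probability $2\beta$, and otherwise moves on.
- After these states, a fair coin either ends the episode with payment $\frac34$ or leads to a last state.
- At the last state, the agent may quit, receiving $0$, or continue to an *exit* of value $\frac12+y$.

First take $y=0$. Let $\mu$ continue with probability $1/(1+2\beta)$ at the first $n$ states, and with probability $\frac12$ at the last. The first $n$ states have value $\frac12$, and continuing there has advantage $\beta$. The last state has value $\frac14$, and continuing there has advantage $\frac14$. The exit is reached with probability
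$$p=\tfrac14\Big(\frac{1-2\beta}{1+2\beta}\Big)^n\ge\tfrac14e^{-4n\beta-16n\beta^3}\ge\tfrac14e^{-4\lambda}.$$

Let $G(s)$ be the advantage accumulated before $s$. Define
$$\pi_b(a|s)=\mu(a|s)\Big(1-\frac{A(s,a)}{\lambda-G(s)}\Big).$$
This is a policy, and it never takes the exit. Telescoping gives $\lambda P_b=(\lambda-G_\infty)P_\mu$ on complete episodes. Put $\varphi(t)=t-1-\log t$. The performance difference identity $J(\nu)-J(\mu)=\mathbb E_\nu G_\infty$ then yields
$$L(\nu)-L(\mu)=-\lambda\,\mathbb E_b\,\varphi(P_\nu/P_\mu).\tag{10}$$

Let $F(y)$ be the optimal Lagrangian value of the chain, for $0\le y\le\frac18$. We need three facts.

**(a)** $F(y)=F(0)+p\,(y+O(y^2))$, with a universal constant.

The policy $\mu$ gives the lower bound. For the upper bound, suppose $\nu$ receives the payment $\frac34$ with probability $2pv$ and quits at the last state with probability $pw$. Then it exits with probability $p(2v-w)$. Each of the first two episodes has $\lambda P_b=p/2$. By (10),
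$$F(y)-F(0)\le p\max_{v,w>0}\Big\{y(2v-w)-\tfrac12\varphi(v)-\tfrac12\varphi(w)\Big\}=-\tfrac p2\log\big((1-4y)(1+2y)\big).$$

**(b)** The optimal chain policy $\mu^y$ is unique. If $\nu$ is within $g$ of optimal, then
$$\lambda|K(\nu)-K(\mu^y)|\le g+\sqrt{2\lambda g}.$$

The chain is a tree, so its episode laws form a convex set on which $J$ is linear. First-order optimality gives $F(y)-L(\nu)\ge\lambda\mathbb E_b\varphi(P_\nu/P_{\mu^y})$. This implies uniqueness, since $P_b$ charges every episode except the exit. The bound on $K$ follows from $|\log t|\le\varphi(t)+\sqrt{2\varphi(t)}$.

**(c)** $K(\mu^y)$ is nondecreasing in $y$.

The return is a polynomial with nonnegative coefficients in $y$ and the continuation probabilities, so it is supermodular. The penalty is separable. Comparing two optimizers with their coordinatewise maximum and minimum, and using uniqueness, shows that the continuation probabilities are nondecreasing in $y$. At $y=0$ they already exceed those of $\pi_b$. So each KL term is nondecreasing.

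**The attachment.** Fix a small universal rational $z>0$, chosen below. The exit leads to a random *client* state, at which the agent chooses a *facility* $j$. At a facility, the action "open" pays $\frac12+z$ and the action "closed" pays $\frac12$. The behavior policy always chooses "closed". It never visits clients, so they carry no penalty.

Give the chain initial mass $1$. Give facility $j$ initial mass $b_j=pz\kappa_j/\lambda$, where $\sum_j\kappa_j\le\frac32$. Normalizing these masses at the end multiplies $J$ and $K$ by a common factor in $[\frac12,1]$.

Let $x_j$ be the probability of "open", and put $\psi(x)=-\log(1-x)$. Write the exit value as $\frac12+zJ_0$. By (a), optimizing the chain leaves the objective
$$\Phi=\text{const}+pz\Big[J_0-\sum_j\kappa_j\psi(x_j)+O(z)\Big].\tag{11}$$
The error term includes the return from episodes that start at facilities. We will use that $x-\frac12\psi(x)$ has the unique maximizer $x=\frac12$, with value $g_0=\frac12(1-\log2)\approx0.153$.

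**Proof of part 2.** We use the gap version of positive 1-in-3-SAT, a standard consequence of the PCP theorem (Arora et al., 1998; Khanna et al., 2001). For some $\xi>0$, given a list of triples of Boolean variables, it is NP-hard to distinguish the following cases.

- Some assignment makes exactly one entry of every triple true.
- Every assignment fails to do so on at least a $\xi$ fraction of the triples.

Use one client per triple, chosen uniformly, and one facility per variable. Each client chooses among its three variables. Let $\kappa_j$ be half the average number of occurrences of $j$ per triple. With optimal client choices, the main term in the bracket of (11) is the average over triples of
$$f(x_i,x_j,x_k)=\max(x_i,x_j,x_k)-\tfrac12\big(\psi(x_i)+\psi(x_j)+\psi(x_k)\big).$$

The maximum of $f$ is $g_0$, attained only at permutations of $(\frac12,0,0)$. By compactness, there is $c_1>0$ such that $f\le g_0-c_1$ unless exactly one argument exceeds $\frac14$.

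In the first case, the best average is $g_0$. In the second case, rounding at $\frac14$ shows that it is at most $g_0-c_1\xi$. For small $z$, the two cases give optimal Lagrangian values separated by at least $cp$. The constant in (11) and the normalization do not depend on the list. This proves part 2.

**Proof of part 1.** Use one client and one facility, with $\kappa=\frac12$, so that $\lambda b=pz/2$. The client chooses the facility with probability $w$. Otherwise it takes a fixed payment $\frac12+za$. Thus $J_0=wx+(1-w)a$.

At $a=g_0$, the function $J_0-\frac12\psi(x)$ has exactly two maximizers, $(x,w)=(0,0)$ and $(\frac12,1)$. Call a point *low* if $x,w\le0.1$, and *high* if $x\ge0.4$ and $w\ge0.9$. By compactness, there is $c_0\in(0,0.04]$ such that every point within $3c_0$ of the maximum is low or high.

Choose $z$ so that the error in the bracket of (11) is at most $c_0/10$. At $a=g_0+c_0$, the best low point beats every high point. At $a=g_0-c_0$, the reverse holds. By continuity, some intermediate $a$ gives a tie. For this $a$, both classes contain global maximizers of $\Phi$, and every point within $c_0pz$ of the maximum is low or high.

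Low points have $J_0\le0.3$, and high points have $J_0\ge0.3$. Set
$$\epsilon=K(\mu^{0.3z})+b\,\psi(\tfrac14).$$
By (c), once the chain is optimized, low points have total $K\le\epsilon-b/6$ and high points have total $K\ge\epsilon+b/6$. Maximizers therefore lie strictly on both sides of the constraint, so $\lambda$ is the unique dual minimizer.

Let $\nu$ be feasible, and put
$$g=D^\star-J(\nu)=\big(L^\star(\lambda)-L(\nu)\big)+\lambda\big(\epsilon-K(\nu)\big).$$
Both terms are nonnegative. If $g\ge c_0pz$, we are done. Otherwise the attachment of $\nu$ is low or high, its chain policy is within $g$ of optimal, and $\lambda|\epsilon-K(\nu)|\le g$. By (b),
$$\frac{pz}{12}=\frac{\lambda b}6\le2g+\sqrt{2\lambda g}.$$
Hence $g\ge cp^2/\lambda$. Since $p\ge\frac14e^{-4\lambda}$, part 1 follows. ∎
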